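# Two-Swap Monotonicity and the Limits of Normal Equilibrium in Congested Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the monotonicity assumption in the theory of normal equilibrium of de Palma and Nesterov can be weakened when the demand is constant. We require monotonicity only along changes of flow composed of at most $k$ swaps between routes. For locally bounded, complete and lower semicontinuous costs, two swaps guarantee a user equilibrium in any network, while one swap does not. For continuous costs, unit total demand, $k\ge2$ and slope at most $L$ along each swap, we find two exact thresholds. A normal equilibrium with error $L/(2(k-1))$ always exists. Any error above $L/(k-1)$ can be reached with few evaluations of the costs, but a fixed smaller fraction of this value can require exponentially many. Both constants are sharp for large networks. For Wardrop equilibria with Lipschitz costs and a sufficiently large fixed number of routes per origin-destination pair, the computational threshold is also of order $L/k$.

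## 1 Introduction

The equilibrium principle of Wardrop [17] was written as a variational inequality by Smith [16] and Dafermos [7]. For continuous travel costs, a solution exists by a fixed point argument. Monotonicity is then needed mainly for uniqueness and for computation.

For discontinuous costs, such as step tolls, existence itself is in question. Bernstein and Smith [3] obtained user equilibria for lower semicontinuous costs under an additional regularity condition. The separable case is studied further in [6]. De Palma and Nesterov [8] assumed instead that the cost operator is monotone and complete. They proved that a *normal equilibrium* exists, and that it is a user equilibrium for lower semicontinuous costs. They describe the condition of [3] as pairwise monotonicity, and they object that it puts the standard theory and algorithms out of reach.

This comparison suggests a scale of assumptions. A *swap* moves flow between two routes of one origin-destination (O/D) pair. We call the costs *$k$-swap monotone* if they are monotone along every combination of at most $k$ swaps. For large $k$ this is monotonicity on the feasible set. The case $k=1$ is the literal reading of the words "pairwise monotonicity", and it should not be confused with the condition of [3]. For constant demand we obtain the following results.

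- **Existence needs exactly two swaps.** Let the costs be locally bounded, complete and $k$-swap monotone with $k\ge2$. Then some flow satisfies the inequality of normal equilibrium against all deviations by $k$ swaps. For lower semicontinuous costs it is a user equilibrium. Both statements fail for $k=1$ (Theorem 1, Example 2).
- **Normal equilibrium survives up to an exact error.** Let the costs be continuous and $k$-swap monotone, $k\ge2$, with slope at most $L$ along each swap. Let the total demand be one, and put $\gamma=L/(k-1)$. The worst-case error of the best flow is $\gamma/2$. The threshold for efficient computation is $\gamma$ (Theorems 2 and 3). Thus, between these values a solution always exists, but finding it can take exponentially many evaluations of the costs.
- **Wardrop equilibrium is also hard below order $\gamma$.** Suppose in addition that the costs are Lipschitz, with at most $R$ routes per pair. Any average excess cost above $\frac\gamma2\ln(1+R)$ can be reached with polynomially many evaluations. The value $c\gamma$ can require exponentially many, where $c>0$ and $R$ are absolute constants (Theorem 4).

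To our knowledge this scale has not been studied before. A different weakening, nested monotonicity, is due to Marcotte and Wynter [11]. Hardness results for weak solutions of general variational inequalities can be found in [1].

Several of our tools are known. Deducing more from convexity along a restricted set of directions is the theme of Kirchheim and Kristensen [10]. Lemma 3 uses the sampling method of Maurey [14]; related averaging bounds for matrices with positive semidefinite principal submatrices appear in [4]. Hiding a small region from an algorithm is a classical device [13]. The hidden path in Section 5 follows Hirsch, Papadimitriou and Vavasis [9] and the high-dimensional constructions of Babichenko [2] and Rubinstein [15]. We give a self-contained version suited to swaps.

Section 2 fixes the notation. Section 3 treats discontinuous costs. Sections 4 and 5 deal with approximate normal and Wardrop equilibria, and Section 6 lists what remains open. Two auxiliary statements are proved in the Appendix.

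## 2 The model and the notation

We work with route flows and use the following notation:

$P$ – the number of O/D pairs; $q_p>0$ – the demand of pair $p$;

$M$ – the total number of routes; $R\ge2$ – the largest number of routes of one pair;

$Q\subset\mathbb R^M$ – the polytope of nonnegative route flows that meet the demands;

$\mathcal D\subseteq\mathbb R^M$ – an open convex domain; $\mathcal F=Q\cap\mathcal D\neq\emptyset$ – the feasible set;

$C(F)\in\mathbb R^M$ – the vector of route costs; $1_j$ – the $j$th coordinate vector.

If $T$ is the arc cost operator and $\Psi$ is the arc-route incidence matrix, then $C(F)=\Psi^TT(\Psi F)$.

For our examples we use the network $\mathcal G(P,R)$. It has $P$ pairs with demand $1/P$, and each pair is joined by $R$ parallel arcs of its own. Its routes are indexed by $(p,r)$. Since they are single arcs, every operator $C$ on this network is an arc cost operator.

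A *swap* is a vector $s=1_l-1_j$, where $j\ne l$ are routes of the same pair. A vector has *order at most $k$* if it is a linear combination of at most $k$ swaps.

For any $x,y\in Q$ we can write

$$x-y=\sum_{i=1}^M\delta_is_i,\qquad \delta_i\ge0,\qquad \sum_{i=1}^M\delta_i=\tfrac12\|x-y\|_1, \tag{1}$$

with swaps $s_i$, so that every point $y+\sum_{i\le m}\delta_is_i$ lies between $x$ and $y$ in each coordinate. To see this, start at $y$ and move flow from a route with a surplus to a route of the same pair with a deficit, until one of them reaches its value in $x$. Then repeat.

**Definition 1** *The operator $C$ is* $k$-swap monotone *if*

$$\langle C(F)-C(F'),F-F'\rangle\ge0$$

*for all $F,F'\in\mathcal F$ such that $F-F'$ has order at most $k$. A flow $F^*\in\mathcal F$ is a* $k$-normal equilibrium *if*

$$\langle C(F),F-F^*\rangle\ge0$$

*for all $F\in\mathcal F$ such that $F-F^*$ has order at most $k$.*

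For $k\ge M-P$ the restriction on the order is void, and we get the normal equilibrium of [8].

A flow $F^*$ is a *user equilibrium* if for every swap $s=1_l-1_j$ with $F^*_j>0$ we have

$$C_j(F^*)\le\liminf_{\epsilon\to0^+}C_l(F^*+\epsilon s).$$

**Example 1** Let every route have at most $\ell$ arcs. Let $T$ be differentiable, with $\partial T_a/\partial x_a\ge\alpha$ and $|\partial T_a/\partial x_b|\le\beta$ for $a\ne b$. A vector of order at most $k$ changes the flow on at most $2k\ell$ arcs. Hence $C$ is $k$-swap monotone if $\alpha\ge(2k\ell-1)\beta$. This condition does not involve the size of the network, whereas diagonal dominance of the whole Jacobian does. The property is preserved if we add a nondecreasing step toll to each arc.

## 3 Equilibria with discontinuous costs

### 3.1 The existence theorem

**Assumption 1** *The operator $C$ is locally bounded on $\mathcal F$. It is also* complete*: for some $F^0\in\mathcal F$ we have $\langle C(F),F-F^0\rangle\to+\infty$ whenever $F\in\mathcal F$ tends to the boundary of $\mathcal D$.*

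Completeness is automatic if $Q\subset\mathcal D$. A monotone operator is locally bounded on an open domain, so the assumptions of [8] imply Assumption 1.

**Theorem 1** *Let $C$ satisfy Assumption 1 and be $k$-swap monotone with $k\ge2$. Then*

*(i) a $k$-normal equilibrium exists;*

*(ii) if the components of $C$ are lower semicontinuous, this flow is a user equilibrium.*

Denote by $\mathcal K(x)$ the set of all limits of $C(y^n)$ along sequences $y^n\to x$ in $\mathcal F$. A fixed point argument gives a flow that is an equilibrium for some average of these limits. The difficulty is to compare the limits with the costs that deviating drivers actually meet. We do this in two lemmas, under the assumptions of the theorem.

**Lemma 1** *Let $s$ be a swap, $t>0$, and $x,\ x+ts\in\mathcal F$. Then $\langle C(x+ts)-g,s\rangle\ge0$ for every $g\in\mathcal K(x)$.*

**Proof:**
Let $s=1_l-1_j$, and let $y\in\mathcal F$ be close to $x$. Using (1), define

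$$y_m=y+\sum_{i\le m}\delta_is_i+\frac mM\,ts,\qquad m=0\dots M.$$

Then $y_0=y$ and $y_M=x+ts$. For $m<M$, the $j$th coordinate of $y_m$ is at least $t/M-\|x-y\|_1>0$, since $x_j\ge t$. The other coordinates are clearly nonnegative.

All these points are within $\|x-y\|_1$ of the segment $[x,x+ts]$. So they belong to $\mathcal F$, and $\|C(y_m)\|_\infty\le b$ for a constant $b$ independent of $y$.

The step $y_m-y_{m-1}=\frac tMs+\delta_ms_m$ has order at most two. Therefore

$$\frac tM\langle C(y_m)-C(y_{m-1}),s\rangle\ge-\delta_m\langle C(y_m)-C(y_{m-1}),s_m\rangle\ge-4b\delta_m.$$

Summing over $m$, we obtain

$$\langle C(x+ts)-C(y),s\rangle\ge-\frac{2bM}{t}\|x-y\|_1.$$

It remains to let $y\to x$ with $C(y)\to g$. □

**Lemma 2** *Let $x,x'\in\mathcal F$, and let $d=x'-x$ have order at most $k$. Then $\langle C(x')-g,d\rangle\ge0$ for every $g\in\mathcal K(x)$.*

**Proof:**
Assume $d\ne0$. View the swaps that represent $d$ as the edges of a graph on the routes. The entries of $d$ sum to zero on each connected component. In each component, join the routes with $d_j\ne0$ by a tree. This gives at most $k$ swaps, all supported in the support of $d$, whose span $E$ contains $d$.

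The midpoint $\bar x=x+d/2$ is positive on the support of $d$. Hence a neighborhood of $\bar x$ in $x+E$ belongs to $\mathcal F$. On this neighborhood the projection of $C$ onto $E$ is monotone. A monotone map on an open subset of a Euclidean space is continuous almost everywhere [12]. Let $w\in x+E$ be a point near $\bar x$ at which this restricted map is continuous.

Let $g'\in\mathcal K(w)$, and let $s$ be one of the swaps spanning $E$. Lemma 1, applied to $s$ and to $-s$, gives for small $t>0$

$$\langle C(w-ts),s\rangle\le\langle g',s\rangle\le\langle C(w+ts),s\rangle.$$

Letting $t\to0$, we see that $g'$ and $C(w)$ have the same projection onto $E$.

Now take $y^n\to x$ with $C(y^n)\to g$. The points $y^n+w-x$ tend to $w$. They are feasible for large $n$, because they agree with $y^n$ outside the support of $d$ and $w$ is positive on this support. By $k$-swap monotonicity,

$$\langle C(y^n+w-x)-C(y^n),w-x\rangle\ge0.$$

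Since $w-x\in E$, the previous paragraph lets us pass to the limit:

$$\langle C(w)-g,w-x\rangle\ge0.$$

We also have $\langle C(x')-C(w),x'-w\rangle\ge0$. Finally, let $w\to\bar x$ along continuity points such that $C(w)$ converges. Both $w-x$ and $x'-w$ tend to $d/2$. Adding the two limit inequalities proves the lemma. □

**Proof of Theorem 1:**
(i) By Lemma 5 of the Appendix, there are $F^*\in\mathcal F$ and $g^*\in\operatorname{Conv}\mathcal K(F^*)$ such that $\langle g^*,F-F^*\rangle\ge0$ on $\mathcal F$. The inequality of Lemma 2 is affine in $g$, so it holds for $g^*$. Thus, if $F-F^*$ has order at most $k$,

$$\langle C(F),F-F^*\rangle\ge\langle g^*,F-F^*\rangle\ge0.$$

(ii) We argue as in [8, Theorem 4(i)]. Let $s=1_l-1_j$ and $F^*_j>0$. Part (i) gives $C_l(F^*+\epsilon s)\ge C_j(F^*+\epsilon s)$ for small $\epsilon>0$. The lower limit of the right-hand side is at least $C_j(F^*)$. □

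For $k\ge\max\{2,M-P\}$ we recover the existence statement of [8, Theorem 2].

### 3.2 Limits of the theorem

One swap is not enough.

**Example 2** In $\mathcal G(2,2)$, let $u,v\in[0,\frac12]$ be the flows on the first routes of the two pairs. Let both second routes cost $\frac12$, and put

$$C_{1,1}=\begin{cases}1,&v>\frac14,\\0,&v\le\frac14,\end{cases}\qquad C_{2,1}=\begin{cases}1,&u<\frac14,\\0,&u\ge\frac14.\end{cases}$$

These costs are bounded and lower semicontinuous. They are 1-swap monotone, since a swap does not change the costs of its own pair.

In a user equilibrium, $v>\frac14$ forces $u=0$ and then $v=0$. Similarly, $v\le\frac14$ forces $u=\frac12$ and then $v=\frac12$. So there is no user equilibrium. By the proof of Theorem 1(ii), there is no 1-normal equilibrium either.

Nor can we promise a $(k+1)$-normal equilibrium in Theorem 1. Theorem 2(ii) below, with $P=k+1$ and $R=2$, gives an affine counterexample.

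On the other hand, Theorem 1(i) covers discontinuities that no continuous perturbation of a monotone operator can have.

**Example 3** In $\mathcal G(k+1,2)$, let $x\in\mathbb R^P$ be the vector of flows on the first routes, and let the second routes cost zero. Denote by $x^\perp$ the projection of $x$ onto the orthogonal complement of $e=(1,\dots,1)$. Let the cost vector of the first routes be $x^\perp/\|x^\perp\|_2$ if $x^\perp\ne0$. On the diagonal, let it be $h(x)e/P$, where $h$ is an *arbitrary* function with $|h|\le1$.

Off the diagonal this is the gradient of a convex function. If a change $v\neq0$ of $x$ comes from at most $k$ swaps, it has a zero coordinate. Then it is not parallel to $e$, and $\|v^\perp\|_2\ge|\langle e,v\rangle|/P$. This verifies $k$-swap monotonicity when one of the two points is on the diagonal.

If $h$ is discontinuous everywhere, then $C$ is not the sum of a monotone and a continuous operator.

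## 4 Approximate normal equilibria

We now measure what is lost against unrestricted deviations.

**Assumption 2** *The total demand is one and $\mathcal F=Q$. The operator $C$ is continuous and $k$-swap monotone with $k\ge2$. For some $L>0$, every swap $s$ and all $F,\ F+ts\in Q$ with $t>0$,*

$$\langle C(F+ts)-C(F),s\rangle\le Lt.$$

Put

$$\gamma=\frac L{k-1},\qquad V(F^*)=\max_{F\in Q}\langle C(F),F^*-F\rangle.$$

Then $V\ge0$, and $V(F^*)=0$ exactly at the normal equilibria. We call $V(F^*)$ the *error* of $F^*$.

### 4.1 The attainable error

**Lemma 3** *Under Assumption 2, for all $F,F'\in Q$,*

$$\langle C(F)-C(F'),F-F'\rangle\ge-\frac\gamma4\|F-F'\|_1^2\ge-\gamma. \tag{2}$$

**Proof:**
By continuity, it suffices to consider points in the relative interior of $Q$. Convolution with a smooth kernel in the affine hull of $Q$ preserves both inequalities required in Assumption 2. So we may assume that $C$ is smooth near the segment $[F',F]$.

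At a point of this segment, consider the quadratic form $A(v)=\langle C'v,v\rangle$, where $C'$ is the derivative. It is nonnegative on vectors of order at most $k$, and $A(s)\le L$ for swaps.

Let $d=F-F'\neq0$ and $\mu=\frac12\|d\|_1\le1$. By (1), $d/\mu$ is the mean of a random swap. For $k$ independent copies $s^1\dots s^k$ of this swap,

$$0\le\mathbb E\,A(s^1+\dots+s^k)=k\,\mathbb E\,A(s^1)+k(k-1)A(d/\mu).$$

Hence $A(d)\ge-\gamma\mu^2$. Integration along the segment gives (2). □

**Theorem 2** *(i) Under Assumption 2, there is a flow $F^*$ with $V(F^*)\le\gamma/2$.*

*(ii) For any $k\ge2$, $L>0$, $P>k$ and $R\ge2$, there is an affine operator with symmetric matrix on $\mathcal G(P,R)$ that satisfies Assumption 2 and*

$$\min_QV\ge\frac\gamma2\Big(1-\frac kP\Big)\Big(1-\frac1R\Big).$$

**Proof:**
(i) By compactness, it suffices to satisfy finitely many inequalities $\langle C(F^i),F^*-F^i\rangle\le\gamma/2$. By the minimax theorem, it suffices to satisfy any given convex combination of them. For weights $\lambda_i$, choose $F^*=\sum_i\lambda_iF^i$. As in [8, Lemma 5],

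$$\sum_i\lambda_i\langle C(F^i),F^*-F^i\rangle=-\frac12\sum_{i,j}\lambda_i\lambda_j\langle C(F^i)-C(F^j),F^i-F^j\rangle.$$

By (2), the right-hand side is at most $\gamma/2$.

(ii) Put $m_r(F)=\sum_pF_{p,r}$ and

$$C_{p,r}(F)=\frac\gamma2\big(1+kF_{p,r}-m_r(F)\big).$$

The associated quadratic form is

$$\frac\gamma2\sum_r\Big[k\sum_pd_{p,r}^2-\Big(\sum_pd_{p,r}\Big)^2\Big].$$

On a swap it equals $\gamma(k-1)=L$. If $d$ has order at most $k$, then for each $r$ at most $k$ of the entries $d_{p,r}$ are nonzero. So each bracket is nonnegative by the Cauchy–Schwarz inequality, and Assumption 2 holds.

Given $F^*$, choose $r$ with $m_r(F^*)\le1/R$. Let $F$ send all drivers to their route number $r$. Then

$$\langle C(F),F^*-F\rangle=\frac\gamma2\Big(1-\frac kP\Big)\big(1-m_r(F^*)\big),$$

which gives the bound. □

### 4.2 The computable error

A *method* knows the network, the demands and the constants in our assumptions. It learns about $C$ by evaluating the whole vector $C(F)$ at flows $F\in Q$ of its choice. It may be randomized, and we count only the evaluations.

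For the upper bounds we use exponential weights. Let $0\le C_j\le\bar c$ and $\theta=\sqrt{8\ln R/n}\,/\bar c$. For $i=1\dots n$, let $F^i$ split the demand of each pair in proportion to the numbers

$$\exp\Big(-\theta\sum_{i'<i}C_j(F^{i'})\Big).$$

We apply the regret bound [5, Theorem 2.2] to each pair and sum with weights $q_p$. For any operator with values in $[0,\bar c]^M$, this gives

$$\frac1n\sum_{i=1}^n\langle C(F^i),F^i-F\rangle\le\bar c\sqrt{\frac{\ln R}{2n}}\qquad\forall F\in Q. \tag{3}$$

For the lower bounds, an *assignment* $\sigma=(\sigma_1\dots\sigma_P)$ selects one route for every pair of $\mathcal G(P,R)$. Denote by $\chi^\sigma$ the indicator vector of the selected routes. If $\sigma$ is uniformly random and $F\in Q$ is fixed, then $\langle\chi^\sigma,F\rangle$ is a sum of $P$ independent terms in $[0,1/P]$, and its mean is $1/R$. By Hoeffding's inequality,

$$\Pr\{\langle\chi^\sigma,F\rangle>1/R+t\}\le e^{-2Pt^2},\qquad t>0. \tag{4}$$

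**Theorem 3** *(i) Let Assumption 2 hold and $0\le C_j\le\bar c$. With $n$ evaluations one can find $F^*$ such that*

$$V(F^*)\le\gamma+\bar c\sqrt{\frac{\ln R}{2n}}.$$

*(ii) Let $k\ge2$, $L>0$, $0<\delta<\frac13$, $R=\lceil2/\delta\rceil$ and $P\ge k/\delta$. For every method making $n$ evaluations, there is an operator on $\mathcal G(P,R)$ that satisfies Assumption 2, has $0\le C_j\le2\gamma$ and $\min_QV\le L/(2P)$, and for which the output obeys*

$$\Pr\{V(F^*)\le(1-3\delta)\gamma\}\le(n+1)e^{-\delta^2P/2}.$$

**Proof:**
(i) By (2), $\langle C(F),F^i-F\rangle\le\langle C(F^i),F^i-F\rangle+\gamma$. Take $F^*=\frac1n\sum_iF^i$ and use (3).

(ii) For an assignment $\sigma$, put $m(F)=\langle\chi^\sigma,F\rangle$ and

$$C_{p,r}(F)=\gamma+\frac L2F_{p,r}-\gamma\,\chi^\sigma_{p,r}\big(m(F)-F_{p,\sigma_p}-\delta\big)_+.$$

These costs lie in $[0,2\gamma]$. A swap in pair $p$ does not change $m(F)-F_{p,\sigma_p}$, so the slope along every swap is exactly $L$.

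Let us check $k$-swap monotonicity. Let $d=F-F'$ be a combination of $j_p$ swaps in each pair $p$, with $\sum_pj_p\le k$. Put $a_p=|d_{p,\sigma_p}|$. Since $(\cdot)_+$ is 1-Lipschitz,

$$\langle C(F)-C(F'),d\rangle\ge\frac L2\|d\|_2^2+\gamma\sum_pa_p^2-\gamma\Big(\sum_pa_p\Big)^2. \tag{5}$$

Only the pairs with $j_p\ge1$ contribute. In such a pair, the entry $d_{p,\sigma_p}$ is balanced by at most $j_p$ other entries. The squares of these entries sum to at least $a_p^2/j_p$. Since $L+\gamma=k\gamma$,

$$\frac L2\|d\|_2^2+\gamma\sum_pa_p^2\ge\sum_p\Big[\frac L2\Big(1+\frac1{j_p}\Big)+\gamma\Big]a_p^2\ge k\gamma\sum_p\frac{a_p^2}{j_p}\ge\gamma\Big(\sum_pa_p\Big)^2.$$

The last step is the Cauchy–Schwarz inequality. Thus (5) is nonnegative, and Assumption 2 holds.

Consider the flow $F^\sigma=\chi^\sigma/P$. For every $F\in Q$, the last term of $C$ makes a nonpositive contribution to $\langle C(F),F^\sigma-F\rangle$. Hence

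$$V(F^\sigma)\le\max_{F\in Q}\frac L2\langle F,F^\sigma\rangle\le\frac L{2P}.$$

On the other hand, if $m(F^*)\le\delta$, then

$$\begin{aligned}V(F^*)\ge\langle C(F^\sigma),F^*-F^\sigma\rangle&=\Big[\gamma\Big(1-\frac1P-\delta\Big)-\frac L{2P}\Big]\big(1-m(F^*)\big)\\&\ge\gamma\Big(1-\delta-\frac kP\Big)(1-\delta)>(1-3\delta)\gamma.\end{aligned}$$

Now run the method on the operator with components $\gamma+\frac L2F_{p,r}$, and draw $\sigma$ uniformly and independently of this run. By (4), with probability at least $1-(n+1)e^{-\delta^2P/2}$, all $n$ evaluation points and the output satisfy $m\le\delta$. At these points the two operators agree. So the run on $C$ is the same, and its output has error above $(1-3\delta)\gamma$. Averaging over $\sigma$ completes the proof. □

For the operators in part (ii), the error $(1+\delta)\gamma$ is therefore reached with $O(\delta^{-2}\ln R)$ evaluations, whatever $P$ is. The error $(1-3\delta)\gamma$ requires a number exponential in $P$, although a flow with error $L/(2P)$ exists.

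**Remark 1** Theorems 2(i) and 3(i) use only inequality (2) and the bound on the costs. So they remain true if we add to $C$ any bounded monotone operator, continuous or not, and adjust $\bar c$. Here $V$ is defined by a supremum.

## 5 Approximate Wardrop equilibria

The lower bound in Theorem 3 concerns a global property of the flow. One might hope that the local conditions of Wardrop are easier to meet. Consider the average excess cost

$$W(F^*)=\max_{F\in Q}\langle C(F^*),F^*-F\rangle.$$

It vanishes exactly at the Wardrop equilibria, which exist for continuous costs.

**Assumption 3** *Assumption 2 holds, $0\le C_j\le\bar c$, and $\|C(F)-C(F')\|_\infty\le\Lambda\|F-F'\|_1$ on $Q$.*

**Theorem 4** *(i) Under Assumption 3, for every $\eta>0$ one can find $F^*$ with*

$$W(F^*)\le\frac\gamma2\ln(1+R)+\eta$$

*by a number of evaluations polynomial in $R$ and $(\bar c+\Lambda+\gamma)/\eta$.*

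*(ii) There are absolute constants $c>0$ and $R$ with the following property. Let $k\ge2$, $L>0$ and $P\ge k/c$. Suppose that a method finds a flow with $W\le c\gamma$, with probability at least $\frac12$, for every operator on $\mathcal G(P,R)$ satisfying Assumption 3 with $\bar c=\Lambda=L$. Then in the worst case it makes more than $e^{cP}$ evaluations.*

**Proof:**
(i) For a route $j$ of pair $p$, introduce the auxiliary toll

$$\tau_j(F)=\frac\gamma2\ln\Big(1+\frac{RF_j}{q_p}\Big)\in\Big[0,\frac\gamma2\ln(1+R)\Big].$$

Since $\sum_j(q_p/R+F_j)\le2$, the Cauchy–Schwarz inequality gives

$$\langle\tau'(F)d,d\rangle=\frac\gamma2\sum_j\frac{d_j^2}{q_p/R+F_j}\ge\frac\gamma4\|d\|_1^2.$$

By (2), the operator $S=C+\tau$ is monotone on $Q$. Apply (3) to $S$ and average the iterates. With $n=O\big((\bar c+\gamma\ln(1+R))^2\epsilon^{-2}\ln R\big)$ evaluations, we get $F^*$ such that $\langle S(F),F^*-F\rangle\le\epsilon$ on $Q$.

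Put $H=4\Lambda+\gamma R$. For $d=F-F^*$ we have $\|d\|_1\le2$, and the squares of the entries of $d$ in pair $p$ sum to at most $2q_p^2$. Hence, for $\theta\in(0,1]$,

$$\langle S(F^*+\theta d)-S(F^*),d\rangle\le\theta H.$$

Testing the inequality for $F^*$ at the point $F^*+\theta d$, we obtain $\langle S(F^*),F^*-F\rangle\le\epsilon/\theta+\theta H$. Removing the toll adds at most $\frac\gamma2\ln(1+R)$. We may assume $\eta\le2H$, and then we take $\theta=\eta/(2H)$ and $\epsilon=\eta^2/(4H)$.

(ii) *The operator.* Put $\delta=1/200$ and $R=400^2$. Suppose that the method makes at most $n=\lfloor e^{cP}\rfloor$ evaluations, and let $N=3n$.

Take assignments $\sigma^0\dots\sigma^{N+3}$, with indicator vectors $\chi^0\dots\chi^{N+3}$. We call them *separated* if any two agree in at most $2P/R$ pairs. Assume for now that this holds. Define

$$m_t(F)=\langle\chi^t,F\rangle,\qquad u_t(F)=\begin{cases}(m_t(F)-\delta)_+,&t\le N,\\0,&t>N.\end{cases}$$

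Let $J$ be a set of $j$ indices. A route selected by $\nu$ of the assignments in $J$ is counted $\nu\le1+\binom\nu2$ times in $\sum_{t\in J}m_t$. The routes common to two assignments carry flow at most $2/R$. Therefore

$$\sum_{t\in J}m_t(F)\le1+\frac{j(j-1)}R.$$

For $j=400$ the right-hand side is less than $2=j\delta$. So fewer than 400 of the $u_t$ are positive. Applying the same inequality to the positive ones gives $\sum_tu_t\le1$. It also follows that

$$\|u(F)-u(F')\|_1\le800\|F-F'\|_1.$$

Let $\Phi$ and $K_0$ be the map and the constant of Lemma 4 in the Appendix. Put $K_1=800(1+K_0)$ and $\beta=L/(8kK_1)$, and define

$$G(F)=\beta\sum_t\big[u_t(F)-\Phi_t(u(F))\big]\chi^t,\qquad C_j(F)=\frac L4(1+F_j)+G_j(F).$$

Then $\|G\|_\infty\le2\beta$ and $\|G(F)-G(F')\|_\infty\le\frac L{8k}\|F-F'\|_1$. If $d=F-F'$ has order at most $k$, it has at most $2k$ nonzero entries. Hence

$$|\langle G(F)-G(F'),d\rangle|\le\frac L{8k}\|d\|_1^2\le\frac L4\|d\|_2^2.$$

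So $C$ is $k$-swap monotone, and its slope along a swap is at most $L$. Assumption 3 holds with $\bar c=\Lambda=L$.

*The excess cost.* Let $F$ satisfy $m_t(F)\le\delta$ for all $t>N$. Write $u=u(F)$ and $\Phi=\Phi(u)$, and consider the feasible flow $F'=\frac1P\sum_t\Phi_t\chi^t$. For every $t$,

$$0\le m_t(F)-u_t\le\delta,\qquad0\le m_t(F')-\Phi_t\le2/R\le\delta.$$

By Lemma 4(iii) and $\|u-\Phi\|_1\le2$,

$$\langle G(F),F-F'\rangle\ge\beta\big(\|u-\Phi\|_2^2-\delta\|u-\Phi\|_1\big)\ge\frac\beta{100}.$$

Moreover, $\langle F,F-F'\rangle\ge-1/P$. If $c<1/(3200K_1)$ and $P\ge k/c$, we conclude that

$$W(F)\ge\frac\beta{100}-\frac L{4P}\ge\frac\beta{200}>c\gamma. \tag{6}$$

*The number of evaluations.* Draw the assignments independently and uniformly. Consider a modified run, with evaluation points $F^1\dots F^n$ and output $F^{n+1}$. The answer at $F^i$ is computed after replacing $u_t$ by zero for all $t>3(i-1)$. If $\sigma^0\dots\sigma^{3(i-1)}$ are not separated, the answer is zero.

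By Lemma 4(ii), this answer involves only $F^i$ and $\sigma^0\dots\sigma^{3i}$. Thus $F^i$ is independent of $\sigma^t$ for $t>3(i-1)$.

Call an event *bad* if it is of one of two kinds:

- two given assignments agree in more than $2P/R$ pairs;
- $m_t(F^i)>\delta$ for given $i\le n+1$ and $t>3(i-1)$.

There are at most $2(N+4)^2\le98n^2$ such events. By (4), each has probability at most $e^{-2P/R^2}$. For a small enough absolute constant $c$, their total probability is at most $\frac14$.

If no bad event occurs, the assignments are separated, all the answers are correct, and the output satisfies (6). So, conditionally on separation, the method succeeds with probability at most $\frac14/\frac34<\frac12$. This is a contradiction. □

## 6 Conclusion

Monotonicity plays two different roles in the theory of normal equilibrium. For the existence of a user equilibrium with locally bounded, complete and lower semicontinuous costs, it is enough to require it for two swaps at a time, and this number cannot be lowered. For computation, each additional swap matters. Under Assumption 2, the attainable error is $L/(2(k-1))$ and the efficiently computable error is $L/(k-1)$, in the worst case over networks.

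Our lower bounds count evaluations of the cost operator, and they say nothing about costs given by explicit formulas. For Wardrop equilibria we have determined only the order of the threshold, for a large fixed number of routes per pair. We do not know whether the factor $\ln(1+R)$ in Theorem 4(i) can be removed.

## 7 Appendix. Two lemmas on fixed points

The first lemma provides a map that stays far from the identity and reveals only three new coordinates at a time. Let $U$ be the set of finitely supported nonnegative sequences $u=(u_0,u_1,\dots)$ with $\sum_tu_t\le1$.

**Lemma 4** *There are an absolute constant $K_0$ and a map $\Phi:U\to U$ with $\sum_t\Phi_t(u)=1$ such that*

*(i) $\|\Phi(u)-\Phi(u')\|_1\le K_0\|u-u'\|_1$;*

*(ii) if $r\ge0$ and $u_t=0$ for $t>r$, then $\Phi_t(u)=0$ for $t>r+3$;*

*(iii) $\|u-\Phi(u)\|_2^2\ge1/50$ for all $u\in U$.*

**Proof:**
Let $e(\theta)$ be the piecewise linear path in $U$ that passes through the $t$th coordinate vector at $\theta=t$. For $\theta<0$, put $e(\theta)=e(0)$. This path is 2-Lipschitz in $\|\cdot\|_1$.

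We call $\{t,t+1\}$ the *window* $t$. Define

$$\rho=\max_t(u_t+u_{t+1}),\qquad a_t=\big(u_t+u_{t+1}-\tfrac12\big)_+,\qquad z=\frac{\sum_tta_t}{\sum_ta_t},$$

where $z$ is used only when $\rho>\frac12$. Let $t^*$ be a window attaining $\rho$. Two disjoint windows cannot both have mass above $\frac12$. So $a_t>0$ only if $|t-t^*|\le1$, and hence $|z-t^*|\le1$.

Let $\lambda$ be the point of $[0,1]$ nearest to $10(\rho-0.6)$. Let $\mu$ be the point of $[-3,3]$ nearest to $60(\rho-0.75)$. Put

$$\Phi(u)=(1-\lambda)e(0)+\lambda e(z+\mu).$$

In particular, $\Phi(u)=e(0)$ when $\rho\le0.6$.

(i) The function $\rho$ is 1-Lipschitz. Consider a point with $\rho\ge0.6$ and its window $t^*$. Within distance $0.05$ of this point we have $a_{t^*}\ge0.05$, and

$$z-t^*=\frac{a_{t^*+1}-a_{t^*-1}}{a_{t^*-1}+a_{t^*}+a_{t^*+1}},$$

where $a_{-1}=0$. Hence $\Phi$ is Lipschitz there with an absolute constant. Near a point with $\rho<0.6$ it is constant. Since $U$ is convex, (i) follows.

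(ii) If $\lambda>0$, then $z\le r$, and so $z+\mu\le r+3$.

(iii) We distinguish three cases.

- If $\rho\ge0.8$, then $\Phi(u)=e(z+3)$ is supported on indices at least $t^*+2$. So it vanishes on the window $t^*$, where $u$ has mass at least $0.8$.
- If $0.6<\rho\le0.7$ and $z>3$, then $\Phi(u)$ is supported on indices at most $\lceil z-3\rceil\le t^*-2$. Again it vanishes on the window $t^*$, where $u$ has mass above $0.6$.
- In all other cases, $\rho<0.8$ and $\Phi(u)$ is a point of the path $e$. So it has mass one on some window, where $u$ has mass below $0.8$.

In each case the masses of $u$ and $\Phi(u)$ on some window differ by at least $0.2$. Therefore $\|u-\Phi(u)\|_2^2\ge0.2^2/2=1/50$. □

The second lemma is the standard existence statement for a convexified operator. It uses no monotonicity.

**Lemma 5** *Under Assumption 1, there are $F^*\in\mathcal F$ and $g^*\in\operatorname{Conv}\mathcal K(F^*)$ such that $\langle g^*,F-F^*\rangle\ge0$ for all $F\in Q$.*

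**Proof:**
Since $C$ is locally bounded, the mapping $\operatorname{Conv}\mathcal K$ is locally bounded and has a closed graph over $\mathcal F$. Its values are nonempty, compact and convex.

Let $Z$ be the closure of the set $\{F\in\mathcal F:\ \langle C(F),F-F^0\rangle\le1\}$. By completeness, $Z$ is a compact subset of $\mathcal F$, and it contains $F^0$. For small $r>0$, the set

$$X=\{F\in Q:\ \operatorname{dist}(F,\operatorname{Conv}Z)\le r\}$$

is a compact convex subset of $\mathcal F$. Choose a closed ball that contains $\mathcal K(X)$. Apply Kakutani's theorem, on the product of $X$ and this ball, to the mapping

$$(F,g)\mapsto\operatorname*{Argmin}_{F'\in X}\langle g,F'\rangle\times\operatorname{Conv}\mathcal K(F).$$

We obtain $F^*\in X$ and $g^*\in\operatorname{Conv}\mathcal K(F^*)$ with $\langle g^*,F-F^*\rangle\ge0$ on $X$. In particular, $\langle g^*,F^*-F^0\rangle\le0$.

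If $F^*\notin Z$, then $\langle g,F^*-F^0\rangle\ge1$ for all $g\in\mathcal K(F^*)$, which is impossible. Thus $F^*\in Z$, and $X$ contains a neighborhood of $F^*$ in $Q$. By convexity, the inequality extends from $X$ to $Q$. □
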